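# Effort Maximization in Asymmetric Multi-Prize Contests: How Many Players Are Active?

Claude

*Autonomous unpublished manuscript*

**Abstract.** In a lottery contest for one prize, effort-maximizing biases keep at least three of $n\ge3$ players active, however unequal they are. We determine what replaces the number three when $m$ identical prizes are awarded by successive lottery draws. There are $n>m$ players with linear costs, and the designer chooses multiplicative biases and a pure-strategy equilibrium. We show that an optimum exists. The least number of active players in an optimum, over all cost profiles, is exactly $\min\{n,\kappa(m)\}$, where $\kappa(m)$ is given by an explicit condition on harmonic sums and lies within two of $em/(e-1)$. Two features of the single-prize solution fail for every $m\ge2$. For some cost profiles, every optimum discriminates between identical players. If $n<\kappa(m)$ and costs are not all equal, every lowest-cost player wins less often than some player with higher costs.

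*JEL Classification:* C72, D72

*Keywords:* Effort maximization, biased contests, multiple prizes, participation, order statistics

## 1 Introduction

Many contests have several winners. Research grants, licenses and promotions usually come in batches, and each contestant can receive at most one. The standard model is the nested lottery contest of Clark and Riis [3], in which winners are drawn one after another with probabilities proportional to effort. An organizer who values total effort can weight the efforts of different contestants differently, and in doing so also decides who takes part.

For a single prize this design problem is well understood. Franke, Kanzow, Leininger and Väth [6] prove that optimal weights exist and that they activate at least three players whenever three are available. Thus a third player is worth including however high his costs, whereas a fourth need not be. The journal version [7] solves the problem in closed form. Franke, Leininger and Wasser [8] add head starts, and Fu and Wu [10] allow concave impact functions and general objectives.

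With several prizes, the equilibrium has no closed form in general. Fu, Wu and Zhu establish its existence [11], and its uniqueness for identical players and certain asymmetric configurations [12]. Letina, Liu and Netzer [13] let the designer choose the prizes and the entire success function. We are not aware of earlier results on participation under optimal weights for a given number $m\ge2$ of prizes.

This paper asks what the number three stands for. In an all-pay auction with $m$ identical prizes and distinct valuations, $m+1$ players are active [4], so one might guess $m+2$. Two contestants per prize plus one would suggest $2m+1$. Neither guess is correct in general. For integers $k>m$ put
$$
H_k=\sum_{r=k-m+1}^{k}\frac1r,\qquad \sigma_k=H_k+\frac1{H_k}\sum_{r=k-m+1}^{k}\frac1{r^2},\qquad \kappa(m)=\min\{k>m\mid\sigma_k<1\}. \tag{1}
$$
The sequence $\kappa(m)$ begins $3,4,6,7,9,10,12,14$. For linear costs and multiplicative weights, we prove that every optimum has at least $\min\{n,\kappa(m)\}$ active players, and that this bound is attained for all $n>m\ge1$. Consequently, in a contest with many prizes, the designer never excludes anyone as long as more than about $63\%$ of the active players win. This share, $1-1/e$, is foreshadowed by the symmetric equilibrium of [3]. There, individual effort in a large contest is approximately proportional to $-(1-p)\ln(1-p)$, where $p$ is the share of winners. Our result is exact for every $m$ and holds under arbitrary heterogeneity.

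The optimum also differs qualitatively from the single-prize one. For $m\ge2$ it may have to discriminate between identical players, so the uniqueness question raised at the end of [6] has a negative answer in this model. Drugov and Ryvkin [5] found gains from biasing symmetric contests under other success functions. Moreover, if $m\ge2$, $n<\kappa(m)$ and costs differ, the designer makes a weaker player the favorite.

Mathematically, the problem is a program with equilibrium constraints. We borrow from Fu and Wu [10] the idea of optimizing over equilibrium outcomes and recovering the weights afterwards. We also use the representation of the nested lottery as a race of exponential clocks, cf. Fu and Lu [9]. The resulting problem is not concave, and our arguments work directly with its first-order conditions. The comparisons of heterogeneous order statistics that we need are related in spirit to those of Bon and Păltănea [2] and Yu [14].

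Section 2 describes the game and Section 3 proves existence of an optimum. Section 4 determines the least number of active players, and Section 5 studies how the players are treated. Two monotonicity results are proved in the appendix.

*Notation:* We write $\partial_i=\partial/\partial y_i$ and $z^+=\max\{z,0\}$. Integrals without limits are taken over $(0,\infty)$.

## 2 The Underlying Contest Game

Let $N=\{1,\dots,n\}$ and $1\le m<n$. Player $i$ has a weight $\alpha_i>0$ and a marginal cost $\beta_i>0$. He chooses an effort $x_i\ge0$ and obtains the *score* $y_i=\alpha_ix_i$. The players with positive score are called *active*, and $K$ denotes the set of these players.

There are $m$ prizes of value one. They are drawn successively among the active players who have not yet won, with probabilities proportional to scores. If $|K|\le m$, every active player gets a prize and the other prizes are withheld. Player $i$ maximizes $P_i(y)-\beta_ix_i$, where $P_i$ is his probability of winning. Different valuations can be absorbed into the costs. We put $v_i=1/\beta_i$ and
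$$Y=\{y\in[0,\infty)^n\mid y\text{ has at least }m+1\text{ positive components}\}.$$

Let $\xi_1,\dots,\xi_n$ be independent standard exponential variables, and say that player $i$ *arrives* at time $\xi_i/y_i$. By lack of memory, the first $m$ arrivals have the same distribution as the $m$ winners. Let $T_i$ be the $m$-th arrival time among the opponents of $i$. For $y\in Y$ we have $P_i(y)=1-\mathbb E\,e^{-y_iT_i}$. Define
$$\varphi_i(y)=y_i\,\partial_iP_i(y)=\mathbb E\,h(y_iT_i),\qquad h(s)=se^{-s}.$$
This function is homogeneous of degree zero, and it is positive exactly if $i$ is active.

**Lemma 2.1** *If $x$ is a pure-strategy equilibrium for some weights $\alpha$, then $y\in Y$ and $x_i=v_i\varphi_i(y)$ for all $i$. Conversely, every $y\in Y$ is an equilibrium score vector for the weights $\alpha_i=\beta_i/\partial_iP_i(y)$.*

**Proof.** If nobody is active, an arbitrarily small effort wins. If $1\le|K|\le m$, an active player gains by lowering his effort. Hence $y\in Y$ in every equilibrium. On $Y$, the probability $P_i$ is strictly concave in $y_i$. Therefore the equilibrium conditions are
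$$\alpha_i\,\partial_iP_i(y)\le\beta_i,\quad\text{with equality for }i\in K. \tag{2}$$
Both statements follow. □

Let $N_i(t)$ count the arrivals up to time $t$ among the players other than $i$. Let $N_{ij}(t)$ count those among the players other than $i$ and $j$. For $y\in Y$ and $i\ne j$ define
$$
w_{ij}=\int t\,e^{-(y_i+y_j)t}\Pr(N_{ij}(t)=m-1)\,dt,\qquad
\tau_{ij}=\frac1{w_{ij}}\int t^2e^{-(y_i+y_j)t}\Pr(N_{ij}(t)=m-1)\,dt .
$$
Both quantities are positive, finite and symmetric in $i,j$. The density of $T_i$ is $f_i=\sum_{j\ne i}f_{ij}$, where
$$f_{ij}(t)=y_je^{-y_jt}\Pr(N_{ij}(t)=m-1).$$

**Lemma 2.2** *Let $y\in Y$ and $D_i:=\partial_i\varphi_i(y)$. Then:*

(a) $D_i=\int t(1-y_it)e^{-y_it}f_i(t)\,dt=\sum_{j\ne i}y_jw_{ij}(1-y_i\tau_{ij})$.

(b) $\partial_j\varphi_i=-y_iw_{ij}(1-y_i\tau_{ij})$ *for $j\neq i$.*

(c) *If $i\in K$ and $l\notin K$, then $\sum_{j\in K\setminus\{i\}}\partial_j\varphi_i=(|K|-m)\,\partial_l\varphi_i$.*

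**Proof.** The tail of $T_i$ decays exponentially, locally uniformly on $Y$, so we may differentiate under the integral. Part (a) follows from $\varphi_i=\int h(y_it)f_i(t)\,dt$. Part (b) follows from
$$
\varphi_i=\int y_i(1-y_it)e^{-y_it}\Pr(T_i>t)\,dt,\quad
\Pr(T_i>t)=\Pr(N_{ij}(t)\le m-2)+e^{-y_jt}\Pr(N_{ij}(t)=m-1). \tag{3}
$$
On the event $N_i(t)=m-1$, exactly $|K|-m$ active opponents of $i$ have not arrived. Hence
$$\sum_{j\in K\setminus\{i\}}e^{-y_jt}\Pr(N_{ij}(t)=m-1)=(|K|-m)\Pr(N_i(t)=m-1).$$
Since $N_{il}=N_i$ and $y_l=0$, this identity and (b) give (c). □

## 3 Effort Maximization: Existence of Solution

The designer maximizes $\sum_ix_i$ over all pairs $(\alpha,x)$ such that $x$ is a pure-strategy equilibrium for $\alpha$. In particular, she selects the equilibrium should there be several. By Lemma 2.1, her problem is equivalent to
$$\max\ F(y):=\sum_{i=1}^nv_i\varphi_i(y)\quad\text{s.t.}\quad y\in Y. \tag{4}$$
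With several prizes, a maximizing sequence might hand out some prizes with certainty and leave a contest for the rest. We first rule this out.

**Theorem 3.1** *Problem (4) has a solution for every $\beta\in(0,\infty)^n$.*

**Proof.** Let $\bar Y$ consist of the vectors in $[0,\infty]^n$ with at least $m+1$ nonzero and at most $m$ infinite components. On $\bar Y$, almost surely, $T_i<\infty$, and $T_i>0$ whenever $y_i=\infty$. Hence $y_iT_i\in[0,\infty]$ depends continuously on $y$. With $h(\infty)=0$, the function $F$ extends continuously to $\bar Y$.

Scale a maximizing sequence so that its $(m+1)$-st largest component is one. A subsequence converges to a maximizer $y$ of $F$ on $\bar Y$. Let $J=\{j\mid y_j=\infty\}$. If $|J|=m$, then $F(y)=0$, which is not optimal.

Suppose that $1\le|J|<m$. Pick $j\in J$ and replace $y_j$ by a finite number $L$. By (3), for every $i$ with $0<y_i<\infty$, the value $\varphi_i$ changes by
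$$\int y_i(1-y_it)e^{-(y_i+L)t}\Pr(N_{ij}(t)=m-1)\,dt .$$
The probability in the integrand is positive for all $t>0$. For large $L$, the positive contribution of $(0,1/(2y_i))$ therefore outweighs the negative contribution of $(1/y_i,\infty)$. All other players had $\varphi_i=0$ before the change. Thus $F$ increases, a contradiction. Hence $J=\emptyset$ and $y\in Y$. □

We call $y\in Y$ *stationary* if $\partial_iF(y)\le0$ for all $i$, with equality for $i\in K$. Every local maximum is stationary. By Lemma 2.2,
$$\partial_iF=\sum_{j\ne i}y_jw_{ij}\big[v_i(1-y_i\tau_{ij})-v_j(1-y_j\tau_{ij})\big]. \tag{5}$$

## 4 Effort Maximization: The Number of Active Players

The $m$-th smallest of $k$ standard exponential variables is a sum of independent exponential variables with rates $k,\dots,k-m+1$. The number $\sigma_k$ in (1) is the ratio of its second moment to its first. Equivalently, $\sigma_k$ is the mean of the density proportional to
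$$\rho_k(t)=t\,(1-e^{-t})^{m-1}e^{-(k-m+1)t}.$$
We use repeatedly that if the ratio of two densities is nondecreasing, then the numerator has the larger mean.

**Lemma 4.1** *The sequence $\sigma_k$ is decreasing, and*
$$2+\frac{e}{e-1}(m-1)<\kappa(m)\le2+\frac{e}{e-1}\,m .$$

**Proof.** Monotonicity follows from $\rho_{k+1}/\rho_k=e^{-t}$. Let $T$ have density proportional to $\rho_k$. The identities $\int(t\rho_k)'\,dt=0$ and $\int((e^t-1)\rho_k)'\,dt=0$ read
$$
(k-m+1)\sigma_k=2+(m-1)\,\mathbb E\frac{T}{e^T-1},\qquad
m=\mathbb E\Big[(k-m)(e^T-1)-\frac{e^T-1}{T}\Big].
$$
Both functions under the expectations are convex, and the second is increasing. We apply Jensen's inequality. If $\sigma_k<1$, the first identity gives $k-m+1>2+(m-1)/(e-1)$. If $\sigma_k\ge1$, the second gives $(k-m-1)(e-1)\le m$. These are the two bounds. □

The next result compares a heterogeneous field with a homogeneous one.

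**Lemma 4.2** *Let $y\in Y$, $k>m$ and $i\in K$.*

(a) *If $|K|=k$ and $y_i$ is a largest score, then $y_i\tau_{ij}\ge\sigma_k$ for all $j\neq i$.*

(b) *If at least $k$ players have a score of at least $y_i$, then $y_i\tau_{ij}\le\sigma_k$ for all $j\ne i$.*

**Proof.** Normalize $y_i=1$. Then $\tau_{ij}$ is the mean of the density proportional to
$$\sum_S t\prod_{l\in S}(1-e^{-y_lt})\prod_{l\in N\setminus S}e^{-y_lt},$$
where $S$ runs through the $(m-1)$-element subsets of $K\setminus\{i,j\}$. In case (a) let $A=K$. In case (b) let $A$ consist of $k$ players with scores at least one. Since $|A\setminus S|=k-m+1+|S\setminus A|$, the term for $S$ divided by $\rho_k(t)$ equals
$$
\prod_{l\in S\cap A}\frac{1-e^{-y_lt}}{1-e^{-t}}\ \prod_{l\in A\setminus S}e^{(1-y_l)t}\ \prod_{l\in S\setminus A}\frac{1-e^{-y_lt}}{e^t-1}\ \prod_{l\notin A\cup S}e^{-y_lt}.
$$
In case (a), the last two products equal one and the first two are nondecreasing in $t$. In case (b), all four are nonincreasing. □

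The sign of $D_i$ tells us whether a higher score for player $i$ goes with a higher or a lower effort of that player. The crucial step is to show that, at a stationary point, all active players fall on the same side. It rests on the following two lemmas, which are proved in the appendix.

**Lemma 4.3** *Let $y\in Y$ and $i,j\in K$ with $y_i\le y_j$. If $D_j>0$, then $D_i>0$.*

**Lemma 4.4** *Let $y\in Y$ and $i\in K$. Let $K=U\cup V$ be a partition with $y_l\le y_j$ for all $l\in U$, $j\in V$. Then $\omega_i(t):=\sum_{j\in V\setminus\{i\}}f_{ij}(t)/f_i(t)$ is nonincreasing in $t$.*

**Proposition 4.5** *If $y$ is stationary, then either $D_i>0$ for all $i\in K$, or $D_i\le0$ for all $i\in K$.*

**Proof.** Suppose that $U=\{i\in K\mid D_i>0\}$ and $V=K\setminus U$ are both nonempty. By Lemma 4.3, this partition satisfies the assumption of Lemma 4.4. We raise all scores in $U$ by a common factor, that is, we apply the operator $\delta=\sum_{l\in U}y_l\partial_l$.

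The factor $1-y_it$ changes sign from plus to minus at $t=1/y_i$, and $\omega_i$ is nonincreasing. Hence Lemma 2.2 gives, for $i\in U$,
$$\delta\varphi_i=y_i\int t(1-y_it)e^{-y_it}f_i(t)\,\omega_i(t)\,dt\ \ge\ y_i\,\omega_i(1/y_i)\,D_i>0,$$
and, for $i\in V$,
$$\delta\varphi_i=y_i\int t(1-y_it)e^{-y_it}f_i(t)\,(\omega_i(t)-1)\,dt\ \ge\ y_i\,(\omega_i(1/y_i)-1)\,D_i\ge0 .$$
Thus $\delta F>0$, which contradicts stationarity. □

We can now prove the main result.

**Theorem 4.6** *For every $\beta$, every stationary point of (4) has at least $\min\{n,\kappa(m)\}$ active players. In particular, this holds for every solution.*

**Proof.** Let $k=|K|$ and suppose that some player $l$ is inactive. Summing the equations $\partial_jF=0$ over $j\in K$ and using Lemma 2.2 (c), we obtain
$$0=\sum_{i\in K}v_iD_i+(k-m)\sum_{i\in K}v_i\,\partial_l\varphi_i .$$
Since $D_l=\mathbb E\,T_l>0$, it follows that
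$$0\ge\partial_lF=v_l\,\mathbb E\,T_l-\frac1{k-m}\sum_{i\in K}v_iD_i .$$
Hence some active player has $D_i>0$. By Proposition 4.5 all of them do, including a player $i$ with the largest score. By Lemma 2.2 (a), there is a $j$ with $y_i\tau_{ij}<1$. Lemma 4.2 (a) now gives $\sigma_k<1$, so $k\ge\kappa(m)$. □

The proof uses only the positivity of the coefficients $v_i$ in the first-order conditions. The same bound therefore holds at every maximum of any differentiable function of the efforts with strictly positive partial derivatives.

To show that the bound is sharp, we solve a family of instances globally.

**Theorem 4.7** *Let $\kappa(m)\le k\le n$ and $\beta_1=\dots=\beta_k=1$.*

(a) *Suppose that $\beta_j\ge1/(1-\sigma_k)$ for all $j>k$. Then, up to scaling, the only solution of (4) gives the score one to players $1,\dots,k$ and zero to all others.*

(b) *Suppose that $\beta_j<1/(1-\sigma_k)$ for some $j>k$. Then in every solution some player outside $\{1,\dots,k\}$ is active.*

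**Proof.** (a) Let $y$ be a solution, and let $i$ have the smallest score among players $1,\dots,k$. Then $1-y_i\tau_{ij}\ge1-\sigma_k$ for all $j\neq i$. This is trivial if $y_i=0$ and follows from Lemma 4.2 (b) otherwise.

For $j\le k$, the bracket in (5) equals $(y_j-y_i)\tau_{ij}\ge0$. For $j>k$, it is at least
$$1-\sigma_k-v_j+v_jy_j\tau_{ij}\ \ge\ v_jy_j\tau_{ij}.$$
Therefore $\partial_iF\le0$ forces $y_j=y_i$ for $j\le k$ and $y_j=0$ for $j>k$.

(b) Otherwise the solution also solves the problem with players $1,\dots,k$ alone. By (a), we may then take their scores to be one. At this point $\tau_{ij}=\sigma_k$ for all $i\le k$, so (5) gives $\partial_jF=\sum_{i\le k}w_{ij}(v_j-1+\sigma_k)>0$, a contradiction. □

**Corollary 4.8** *For all $n>m\ge1$, the least number of active players in a solution of (4), over all cost profiles, equals $\min\{n,\kappa(m)\}$.*

**Example 4.9** For $m=1$ we have $\sigma_k=2/k$ and $\kappa(1)=3$, so we recover the three-player theorem of [6]. For $m=2$ we have $\sigma_3=19/15$ and $\sigma_4=37/42$. Thus three players with unit costs are always joined by a fourth, if one is available, whatever his costs. Four players with unit costs are joined by a fifth exactly if some further player has costs below $8.4$. Table 1 lists more values. ◇

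| $m$ | 1 | 2 | 3 | 4 | 5 | 6 | 7 | 8 |
|---|---|---|---|---|---|---|---|---|
| $\kappa(m)$ | 3 | 4 | 6 | 7 | 9 | 10 | 12 | 14 |
| $1/(1-\sigma_{\kappa(m)})$ | 3 | 8.4 | 5.8 | 23.8 | 10.1 | 193 | 17.7 | 10.8 |

Table 1: The number $\kappa(m)$ and the (rounded) cost ratio at which further players are excluded

## 5 Effort Maximization: The Treatment of Players

With one prize, the optimal weights never give a weaker player a higher probability of winning than a stronger one, and active players with equal costs receive equal weights [6, Theorem 4.3]. Both properties fail as soon as $m\ge2$.

**Theorem 5.1** *Let $m\ge2$ and $m<n<\kappa(m)$, and suppose that the costs are not all equal. Then in every solution of (4), each player with minimal costs wins with strictly smaller probability than some player with higher costs.*

**Proof.** We first show that $\sigma_n>1$. By definition, $\sigma_n\ge1$. Lemma 4.1 and $\kappa(2)=4$ give $3\le n\le2m$. By Bertrand's postulate, there is an odd prime $p\in(n/2,n]$. It is the only multiple of $p$ among $n-m+1,\dots,n$. Hence the reduced denominator of $H_n$ contains $p$ once, whereas that of $\sigma_nH_n=H_n^2+\sum_rr^{-2}$ contains it twice. Thus $\sigma_n\ne1$.

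By Theorem 4.6, all players are active. Let $i$ have the largest score, so that $y_i\tau_{ij}>1$ for all $j\neq i$ by Lemma 4.2 (a). The bracket in (5) equals
$$(v_i-v_j)(1-y_i\tau_{ij})-v_j(y_i-y_j)\tau_{ij}.$$
If $i$ had minimal costs, all brackets would be nonpositive and at least one negative, contradicting $\partial_iF=0$. So no player with minimal costs has the largest score. Finally, $y_j<y_i$ implies $P_j<P_i$, because $T_j$ is then stochastically smaller than $T_i$. □

**Theorem 5.2** *For every $m\ge2$ there are $n$ and $\varepsilon>0$ with the following property. If $\beta=(1,1,1/\varepsilon,\dots,1/\varepsilon)$, then every optimal contest assigns different scores and different weights to some two players with equal costs. In particular, the optimal weights are not unique, even if common factors and the weights of inactive players are disregarded.*

**Proof.** Let $r=n-2\ge m$ be the number of high-cost players, and consider $y=(1,1,z,\dots,z)$. The variable $T_1$ lies between the $(m-1)$-st and the $m$-th arrival time of the high-cost players. Since $m\ge2$, it follows that $\varphi_1\to0$ whenever $rz\to0$ or $rz\to\infty$, uniformly in $r$. Hence $\varphi_1$ attains a maximum $M_r$ at some $z_r>0$.

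If $r\to\infty$ and $rz\to Z\in(0,\infty)$, the high-cost arrivals converge to a Poisson process with rate $Z$. Thus $M_r$ is bounded away from zero, and $rz_r\to Z\in(0,\infty)$ along a subsequence. Along it, the probability that $l$ opponents of player 1 have arrived by time $t$ tends to
$$\pi_l(t)=e^{-(1+Z)t}\frac{(Zt)^l}{l!}\Big(1+l\,\frac{e^t-1}{Zt}\Big),$$
even if one or two high-cost players are left out. By symmetry, $\partial_3\varphi_1=0$ at $z_r$. Lemma 2.2 (b) and dominated convergence give
$$\int t(1-t)e^{-t}\pi_{m-1}(t)\,dt=0 .$$
Since $(e^t-1)/t$ is strictly increasing, $t\pi_{m-2}(t)/\pi_{m-1}(t)$ is strictly decreasing. Consequently,
$$\int t^2(1-t)e^{-t}\pi_{m-2}(t)\,dt>0. \tag{6}$$

Now replace the scores of players 3 and 4 by $z_r\pm\eta$. Let $N'(t)$ count the arrivals among the players other than $1,3,4$. Then $\Pr(T_1>t)$ changes by
$$2e^{-z_rt}(\cosh\eta t-1)\Pr(N'(t)=m-2).$$
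By (3) and (6), this strictly increases $\varphi_1=\varphi_2$ if $r$ is large and $\eta>0$ is small. Fix such an $r$ and the resulting vector $\hat y$. Choose $\varepsilon$ with $2M_r+\varepsilon r<\varphi_1(\hat y)+\varphi_2(\hat y)$. Since $h\le1$, every $y\in Y$ that is constant on both cost groups satisfies $F(y)\le2M_r+\varepsilon r<F(\hat y)$. Hence every solution has $y_i<y_j$ for some $i,j$ with $\beta_i=\beta_j$.

It remains to compare the weights of these two players. Let $T$ be the $(m-1)$-st arrival time among the other players. By (3),
$$\partial_iP_i=\mathbb E\big[Te^{-y_iT}\big]+\int(1-y_it)e^{-(y_i+y_j)t}\Pr(N_{ij}(t)=m-1)\,dt .$$
The same formula holds with $i$ and $j$ exchanged, so $\partial_iP_i>\partial_jP_j$. Condition (2) then gives $\alpha_i<\alpha_j$. Interchanging the two players yields another optimum, in which either the active set or the ratio of two active players' weights is different. □

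## 6 Final Remarks

The three-player theorem is the first case of an exact rule. With $m$ identical prizes, linear costs and optimal multiplicative biases, nobody is excluded until $\kappa(m)\approx1.58\,m$ players are active, and exclusion can begin at precisely that number. The threshold is determined by homogeneous contests, although the bound holds for all cost profiles.

We have not obtained a formula or an efficient algorithm for the optimal weights at general costs. Theorem 5.2 shows that no formula can treat equal players equally. It is also open whether the ranking of winning probabilities is completely reversed in the situation of Theorem 5.1, and what replaces $\kappa(m)$ when the prizes have different values.

## A Proof of Lemmas 4.3 and 4.4

We use one result from reliability theory [1]. If $S$ is the lifetime of a coherent system of independent exponential components, in particular an order statistic of independent exponential variables, then $-s^{-1}\ln\Pr(S>s)$ is nondecreasing in $s$.

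Put $a(s)=sh'(s)=s(1-s)e^{-s}$ and $b(s)=sa'(s)$.

**Lemma A.1** *Let $S>0$ have a continuous survival function $G$ with values in $(0,1)$ on $(0,\infty)$. Suppose that $\Lambda(s):=-s^{-1}\ln G(s)$ is nondecreasing. If $\mathbb E\,a(S)=0$, then $\mathbb E[b(S)+b^+(S)]<0$.*

**Proof.** We have $a'=pe^{-s}$ and $b'=qe^{-s}$, where
$$p=1-3s+s^2,\qquad q=1-7s+6s^2-s^3,\qquad q-p=-s(s-1)(s-4).$$
The polynomial $p$ is negative exactly between $r_\pm=(3\pm\sqrt5)/2$, and $\int_0^{r_-}sp\,ds<1/40$.

For $\lambda>0$ let $\Delta_\lambda(s)=G(s)-e^{-\lambda s}$. This function has the sign of $\lambda-\Lambda(s)$ and satisfies $-e^{-\lambda s}\le\Delta_\lambda(s)\le\lambda s$. For every locally Lipschitz function $Q$ with $Q(0)=0$ and integrable derivative,
$$\mathbb E\,Q(S)=\lambda\int Qe^{-\lambda s}\,ds+\int Q'\Delta_\lambda\,ds. \tag{7}$$

*Step 1: Choice of a comparison distribution.* For $\gamma\in[-2,2]$, the cubic $q+\gamma p$ is negative at $r_-$, is positive at $r_+$, and has leading coefficient $-1$. It therefore has exactly one root $c(\gamma)$ in $(r_-,r_+)$. This root is simple and depends continuously on $\gamma$. Evaluating the cubic at $1.8$ shows that $c(2)>1.8$.

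By the intermediate value theorem, we can choose $\gamma$ such that $c=c(\gamma)$ and $\lambda=\Lambda(c)$ fall under one of the following cases:
$$\text{(i) }\lambda=1,\qquad\text{(ii) }\gamma=2\text{ and }\lambda<1,\qquad\text{(iii) }\gamma=-2\text{ and }\lambda>1 .$$

*Step 2: In case (ii) we have $\lambda\ge1/2$.* Assume otherwise and put $\mu=\min\{1/2,\Lambda(r_+)\}$. By (7),
$$0=\mathbb E\,a(S)=-\frac{\mu(1-\mu)}{(1+\mu)^3}+\int a'\Delta_\mu\,ds .$$
The first term is at most $-4\mu/27$. We have $\Delta_\mu\ge0$ on $(0,c)$ and $\Delta_\mu\le0$ on $(r_+,\infty)$. Hence the interval $(0,r_-)$ contributes at most $\mu/40$ to the integral, and the intervals $(r_-,c)$ and $(r_+,\infty)$ contribute at most zero.

The interval $(c,r_+)$ contributes at most zero if $\mu=\Lambda(r_+)$. Otherwise $\mu=1/2$, and it contributes at most $e^{-0.9}\big(a(1.8)-a(r_+)\big)<0.03=0.06\,\mu$. Since $1/40+0.06<4/27$, we obtain a contradiction.

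*Step 3: The estimate.* Let $Q=b+b^++\gamma a$, so that $\mathbb E\,Q(S)$ is the quantity to be bounded. Put $x=1/(1+\lambda)$. We estimate the terms in (7), noting that $\Delta_\lambda\ge0$ on $(0,c)$ and $\Delta_\lambda\le0$ on $(c,\infty)$.

- On $(r_-,r_+)$ we have $Q'=(q+\gamma p)e^{-s}$, so $Q'\Delta_\lambda\le0$.
- On $(0,r_-)$ we have $Q'=(2q+\gamma p)e^{-s}$ and $2q+\gamma p\le4-20s+14s^2\le4(1-4s)^+$. This interval therefore contributes at most $\lambda/24$ to $\int Q'\Delta_\lambda$. In case (iii), $Q'\le0$ there and the contribution is at most zero.
- On $(r_+,\infty)$ we have $Q'\ge-2s(s-1)(s-4)e^{-s}$. This interval contributes at most
$$2\int_4^\infty s(s-1)(s-4)e^{-s/x}ds=2x^2e^{-4/x}(6x^2+14x+12).$$

For the first term in (7), direct integration gives
$$\int(b+\gamma a)e^{-\lambda s}ds=x^2\big[1+\gamma-(6+2\gamma)x+6x^2\big],$$
$$\int_{r_+}^\infty b\,e^{-\lambda s}ds=x^2e^{-r_+/x}\big[6x^2+2(r_++\sqrt5)x+\sqrt5\,r_+\big]\le x^2e^{-2.6/x}(6x^2+10x+6).$$
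Moreover, since $p\le e^{-2s}$ on $(0,r_-)$,
$$\int_0^{r_-}b\,e^{-\lambda s}ds\le\min\Big\{\frac1{40},\ \frac{x^2}{(1+2x)^2}\Big\}.$$
Define
$$R(x)=e^{-2.6/x}(6x^2+10x+6)+\frac{2x}{1-x}\,e^{-4/x}(6x^2+14x+12).$$
On $(0,2/3]$ this is a sum of products of positive, increasing, convex functions, and hence convex. It satisfies $R(0+)=0$, $R(1/2)<0.09$ and $R(2/3)<0.56$.

In cases (i) and (ii) we have $x\in[1/2,2/3]$ by Step 2. At $x=1/2$ the bracket $1+\gamma-(6+2\gamma)x+6x^2$ does not depend on $\gamma$. In both cases, therefore,
$$\frac{\mathbb E\,Q(S)}{\lambda x^2}\le3-10x+6x^2+\frac1{15x^2}+R(x).$$
The right-hand side is convex. It is below $-0.14$ at $x=1/2$ and below $-0.29$ at $x=2/3$, so it is negative throughout.

In case (iii) we have $x\in(0,1/2)$ and
$$\frac{\mathbb E\,Q(S)}{\lambda x^2}\le-1-2x+6x^2+\frac1{(1+2x)^2}+R(x).$$
The right-hand side is convex, tends to zero as $x\to0$, and is below $-0.16$ at $x=1/2$. So it is negative as well. □

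**Proof of Lemma 4.3.** If $y_i=y_j$, the claim follows by symmetry. Otherwise, for $0\le u\le\bar u:=\ln(y_j/y_i)$, give player $i$ the score $y_ie^u$ and player $j$ the score $y_je^{-u}$. Let $S_u=y_ie^uT_i$, with $T_i$ computed at these scores, and put $\chi(u)=\mathbb E\,a(S_u)$. Then $\chi(0)=y_iD_i$. At $u=\bar u$ the two scores are interchanged, so $\chi(\bar u)=y_jD_j>0$.

For each $u$, almost surely $dS_u/du=WS_u$. Here $W=2$ if $j$ is the $m$-th opponent of $i$ to arrive, and $W=1$ otherwise. Since $b$ is bounded, dominated convergence gives
$$\chi'(u)=\mathbb E[W\,b(S_u)]\le\mathbb E[b(S_u)+b^+(S_u)].$$
By the result quoted from [1], Lemma A.1 applies to $S_u$. Hence $\chi'(u)<0$ at every zero of $\chi$. If $\chi(0)\le0$, then $\chi$ would have a last zero in $[0,\bar u)$, at which $\chi'\ge0$. Thus $\chi(0)>0$. □

**Proof of Lemma 4.4.** Remove $i$ from $U$ and $V$, and put $I=K\setminus\{i\}$. We may assume that both sets are nonempty and that $m\ge2$, since otherwise $\omega_i$ is constant.

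Conditional on $N_i(t)=m-1$, the set $S\subset I$ of arrived players has probability proportional to $\prod_{l\in S}o_l$, where $o_l=e^{y_lt}-1$. Let $q_l=\Pr(l\notin S)>0$ and $R_A=\sum_{l\in A}y_lq_l$. Then $\omega_i=R_V/(R_U+R_V)$, so it suffices to prove $R_U'/R_U\ge R_V'/R_V$.

For $l\ne r$ let $c_{lr}=-\operatorname{Cov}(1_{l\in S},1_{r\in S})$. Put $g_l=o_l'/o_l=y_l/(1-e^{-y_lt})$, which is increasing in $y_l$. Since $|S|$ is constant,
$$q_l'=-\operatorname{Cov}\Big(1_{l\in S},\sum_{r\in S}g_r\Big)=\sum_{r\ne l}c_{lr}(g_r-g_l). \tag{8}$$

We need two inequalities:
$$c_{lr}\ge0,\qquad\text{and}\qquad\frac{c_{lr}}{q_l}\le\frac{c_{jr}}{q_j}\quad\text{for distinct }l,j,r\text{ with }y_l\le y_j. \tag{9}$$
Let $E_s$ denote the elementary symmetric polynomials in the numbers $o$ of those players in $I$ who are not named in the inequality at hand. The first inequality is equivalent to Newton's inequality $E_{m-3}E_{m-1}\le E_{m-2}^2$. For the second, note that $c_{lr}/q_l=\Pr(r\in S\mid l\notin S)-\Pr(r\in S)$. If $|I|=m$, this conditional probability is one for every $l\neq r$. Otherwise the odds of $r\in S$ given $l\notin S$ are
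$$o_r\,\frac{E_{m-2}+o_jE_{m-3}}{E_{m-1}+o_jE_{m-2}} .$$
By Newton's inequality, this expression is nonincreasing in $o_j$. Conditioning on $j\notin S$ instead replaces $o_j$ by $o_l\le o_j$. This proves (9).

For $j\in V$ put $d_j=\sum_{r\in U}(c_{jr}/q_j)(g_j-g_r)$. Let $d=d_{j_0}$ be the smallest of these numbers. By (8) and (9), every $l\in U$ satisfies
$$\frac{q_l'}{q_l}\ge-\sum_{r\in U\setminus\{l\}}\frac{c_{lr}}{q_l}(g_l-g_r)^+\ge-\sum_{r\in U}\frac{c_{j_0r}}{q_{j_0}}(g_{j_0}-g_r)=-d .$$
Hence $R_U'\ge-dR_U$. On the other hand, (8) gives
$$R_V'=-\sum_{j\in V}y_jq_jd_j-\sum_{\{j,r\}\subset V}c_{jr}(y_j-y_r)(g_j-g_r)\le-dR_V .$$
Therefore $R_U'/R_U\ge-d\ge R_V'/R_V$. □
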